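# Deluded Agreement by Linear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Hellman's No Betting Theorem for finite KD45 belief structures with weak common belief in truth. The prior in that theorem must give positive weight to a set witnessing weak common belief in truth. The original proof uses this condition tacitly, and the equivalence is false without it. Our proof uses no separation theorem, Farkas lemma or minimax theorem, and no reduction to S5. It takes a linear dependence among finitely many equations and replaces the coefficients by their absolute values.

## General Terms

Theory

## 1. INTRODUCTION

A bet is agreeable when every player expects to gain from it. This is a system of inequalities, so it is natural to study agreeable bets with the tools of convexity. It turns out to be easier to ask for more, namely that every player expect to gain *exactly one dollar*.

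Consider two traders, Carla and Dan, and four states (the example is adapted from [Hellman and Pintér (2024)]). Their partitions are

$$\Pi_C = 12|34 \qquad\text{and}\qquad \Pi_D = 23|41.$$

In each of her cells, Carla regards the two states as equally likely. Dan does the same in $\{2,3\}$, but in his other cell he gives probability $p$ to state 1. Suppose that Dan pays Carla $g_k$ at state $k$. Both always expect to gain one dollar precisely when

$$g_1+g_2=2,\qquad g_3+g_4=2,\qquad g_2+g_3=-2,\qquad pg_1+(1-p)g_4=-1.$$

If $p\neq 1/2$, the left-hand sides are linearly independent and there is a solution. For instance, when $p=1$, so that at state 4 Dan is wrongly certain of state 1, the solution is $g=(-1,3,-5,7)$. If $p=1/2$, the left-hand sides are dependent, because the average of Carla's two posteriors equals the average of Dan's. That average is a common prior.

In general a linear dependence may have coefficients of both signs, so it yields only a signed measure. But different types of one player have disjoint supports, and the signs can therefore be erased. This is the whole idea of the paper. We use it to prove the main theorem of [Hellman (2013)], which relates common delusional priors to the absence of agreeable bets when players may hold false beliefs. The printed statement of that theorem needs a positivity condition on the prior, as explained in Section 5.2.

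The proof in [Hellman (2013)] passes to an S5 substructure, invokes the standard No Betting Theorem, and extends the resulting bet one state at a time by a case analysis. The standard theorem was proved by [Morris (1994)] from Farkas' lemma, by [Feinberg (2000)] from the minimax theorem, and, most briefly, by [Samet (1998)] from a separation theorem for several convex sets. [Hellman (2014)] gives a constructive proof for finite spaces. [Bonanno and Nehring (1999)] characterise agreement by a local common prior without assuming the truth axiom, and their result is a close predecessor of the one proved here. Our argument replaces both the standard theorem and the extension of bets by a single fact: a finite linear system with independent left-hand sides has a solution.

Several ingredients are borrowed. The direction from priors to no betting is the usual averaging argument, which goes back to [Aumann (1976)]. Reading a prior from multipliers underlies the duality proofs above, and viewing priors as mixtures of types follows [Samet (1998)]. The cycle conditions of [Rodrigues-Neto (2009)] and [Hellman and Samet (2012)] already describe common priors by equations. The step we have not found in earlier work is to impose equations on the *bet* and then take absolute values of the multipliers.

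## 2. PRELIMINARIES

### 2.1 Belief Structures

We use the model of [Hellman (2013)]. The set of players $I$ and the set of states $\Omega$ are finite and non-empty. At each state $x$, player $i$ has a *type* $t_i(x)$, a probability distribution over $\Omega$. Its support is denoted by $b_i(x)$, and $\Pi_i(x)$ is the set of states at which $i$ has the same type as at $x$.

The family $(t_i)_{i\in I}$ is a *probabilistic belief structure* if $t_i(x)(\Pi_i(x))=1$ for all $i$ and $x$. Equivalently,

$$y\in b_i(x)\ \Longrightarrow\ t_i(y)=t_i(x). \tag{1}$$

In particular, distinct types of the same player have disjoint supports.

### 2.2 Delusion

Player $i$ is *deluded* at $x$ if $x\notin b_i(x)$. By (1), if $y\in b_i(x)$ then $y\in b_i(y)=b_i(x)$, so a player is never deluded at a state that one of her types considers possible.

*Definition 1.* The structure is *non-singular* if, whenever one player is deluded at a state, all players are. ♦

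## 3. BELIEF REVISION

Standard revision conditions a prior on $\Pi_i(x)$. Delusional revision conditions it on $b_i(x)$, and is undefined if that set has probability zero.

*Definition 2.* A probability distribution $\mu$ over $\Omega$ is a *common delusional prior* if its delusional revisions, wherever defined, are the players' types. That is,

$$\mu(y)=\mu(b_i(x))\,t_i(x)(y)\qquad\text{for all } i\in I,\ x\in\Omega,\ y\in b_i(x). \tag{2}$$

It is *total* if all these revisions are defined, that is, if $\mu(b_i(x))>0$ for all $i$ and $x$. ♦

## 4. COMMON BELIEF

The *common belief set* $b^Q(\omega)$ consists of the states reachable from $\omega$ in one or more steps, where a step leads from $x$ to any state of $\bigcup_i b_i(x)$. Thus if $x\in b^Q(\omega)$, then $b_i(x)\subseteq b^Q(x)\subseteq b^Q(\omega)$ for every $i$. An event is *common belief* at $\omega$ if it contains $b^Q(\omega)$.

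*Definition 3.* *Strong common belief in truth* holds at $\omega'$ if, for some $\Omega_0\subseteq\Omega$,

$$b^Q(\omega')=\bigcup_{x\in\Omega_0}b_i(x)\qquad\text{for every } i\in I.$$

*Weak common belief in truth* holds at $\omega$ if strong common belief in truth holds at some $\omega'\in b^Q(\omega)$. ♦

For each such $\omega'$, we call the set $b^Q(\omega')$ a *witness* for $\omega$. Weak common belief in truth says exactly that there is a witness.

## 5. AGREEMENT IN BELIEF STRUCTURES

### 5.1 Bets

For a type $t$ and a random variable $g$, write $t\cdot g=\sum_x t(x)g(x)$. Given $\omega$, let

$$T_i=\{t_i(x) : x\in b^Q(\omega)\}$$

be the set of types that player $i$ holds in the common belief set.

*Definition 4.* A *bet* is a family $(f_i)_{i\in I}$ of real functions on $\Omega$ with $\sum_i f_i=0$. It is a *common belief agreeable bet* at $\omega$ if it is common belief at $\omega$ that every player expects a positive gain, that is, if $t\cdot f_i>0$ for all $i\in I$ and $t\in T_i$. ♦

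### 5.2 KD45 No Betting

**THEOREM 1.** *Let $\omega$ be a state of a finite probabilistic belief structure at which weak common belief in truth holds. There is a common delusional prior giving positive probability to some witness for $\omega$ if and only if no bet is common belief agreeable at $\omega$.*

This is Theorem 1 of [Hellman (2013)] with the positivity condition written out. The printed statement omits the condition, but the original proof works with it. In one direction that proof restricts the prior to a witness, which must therefore have positive probability. In the other it extends a prior on a witness by zero, so the prior need not be total.

Theorem 1 contains the valid part of the printed statement under either convention about undefined revisions. If priors must be total, they give positive probability to every witness, and we obtain the printed implication from priors to no betting. If they need not be total, we obtain the printed converse. Under each convention the remaining implication is false, as the next example shows.

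**EXAMPLE 1.** Let $\Omega=\{1,2,3\}$, with two players. At state 1 both have type $(1,0,0)$. At states 2 and 3, player 1 has type $(0,\frac12,\frac12)$ and player 2 has type $(0,\frac13,\frac23)$. Nobody is ever deluded, so weak common belief in truth holds everywhere.

No bet is common belief agreeable at state 1, where the expected gains sum to zero. At state 2 the bet $f_1=-f_2=(0,3,-2)$ is common belief agreeable, with expected gains $\frac12$ and $\frac13$. Hence no condition on priors that makes no reference to $\omega$ can characterise no betting at $\omega$. The only common delusional prior is $(1,0,0)$, and it is not total.

Assuming $\Omega=b^Q(\omega)$ does not remove the problem. If we add a third player whose type is always $(1,0,0)$, then $b^Q(2)=\Omega$ and $\{1\}$ is a witness for 2. There is neither a total prior nor a common belief agreeable bet at 2. If her type is instead always $(0,\frac12,\frac12)$, then $b^Q(1)=\Omega$ and the only witness for 1 is $\{2,3\}$. The only common delusional prior is still $(1,0,0)$, so by Theorem 1 there is a common belief agreeable bet at 1.

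Nor can the witness be chosen in advance. In the two-player structure, add a state 4 at which player 1 has her type from state 1 and player 2 has his type from state 2. No bet is common belief agreeable at 4, yet every common delusional prior vanishes on the witness $\{2,3\}$. ♦

Theorem 2 of [Hellman (2013)] holds as printed when priors are understood to be total, and it follows from the same argument.

**THEOREM 2.** *A finite non-singular probabilistic belief structure has a total common delusional prior if and only if no state admits a common belief agreeable bet.*

Working with equations also shows that, once the players can bet at all, their expected gains can be prescribed freely.

**PROPOSITION 1.** *In a finite probabilistic belief structure, suppose that some bet is common belief agreeable at $\omega$. Then for any real numbers $c_{i,t}$ there is a bet with $t\cdot f_i=c_{i,t}$ for all $i\in I$ and $t\in T_i$.*

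## APPENDIX

**Proof of Theorem 1.** Suppose that a common delusional prior $\mu$ gives positive probability to a witness $K$, and that $f$ is a common belief agreeable bet at $\omega$. Fix $i$. Since $K\subseteq b^Q(\omega)$, Definition 3 and (1) show that $K$ is a disjoint union of supports $B$ of types $t_B\in T_i$. By (2),

$$\sum_{x\in K}\mu(x)f_i(x)=\sum_B\mu(B)\,(t_B\cdot f_i)>0.$$

Summing over $i$ gives $0>0$, a contradiction.

Conversely, suppose that no bet is common belief agreeable at $\omega$. Then the linear system

$$t\cdot f_i=1\quad(i\in I,\ t\in T_i),\qquad\qquad \sum_i f_i(x)=0\quad(x\in\Omega) \tag{3}$$

in the unknowns $f_i(x)$ has no solution, so its left-hand sides are linearly dependent. Let $\lambda_{i,t}$ and $-\nu(x)$, not all zero, be the coefficients of a dependence. Collecting the terms in $f_i(x)$ gives $\nu(x)=\sum_{t\in T_i}\lambda_{i,t}\,t(x)$ for all $i$ and $x$. The types of player $i$ have disjoint supports, so this sum has at most one non-zero term. Hence

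$$\mu:=|\nu|=\sum_{t\in T_i}|\lambda_{i,t}|\,t\qquad\text{for every } i\in I. \tag{4}$$

Since the coefficients are not all zero, $\mu\neq0$, and we may scale them so that $\mu(\Omega)=1$. By (4), on the support of any type, $\mu$ is a multiple (possibly zero) of that type. So $\mu$ is a common delusional prior.

It remains to name a witness. Let $S$ be the support of $\mu$. By (4), for every $i$ it is a union of supports of types in $T_i$. Therefore $S\subseteq b^Q(\omega)$, and (1) gives $x\in b_i(x)\subseteq S$ for all $x\in S$. Take any $\omega'\in S$ and put $K=b^Q(\omega')$. Then $\omega'\in K\subseteq S$, and so $K=\bigcup_{x\in K}b_i(x)$ for every $i$. Thus $K$ is a witness for $\omega$, and $\mu(K)>0$. ∎

**Proof of Theorem 2.** Let $N$ be the set of states at which nobody is deluded. By non-singularity and (1), every $b_i(x)$ is contained in $N$. Each common belief set $K$ therefore equals $\bigcup_{x\in K}b_i(x)$ for every $i$, so every state has a witness. A total prior gives each witness positive probability, and Theorem 1 excludes common belief agreeable bets.

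Conversely, suppose that there are no such bets. For $\omega\in N$, let $\mu_\omega$ be the prior (4). Its support $S$ is reachable from $\omega$, and no step leaves $S$. Steps within $N$ are reversible, since $x\in N$ and $y\in b_i(x)$ imply $x\in b_i(x)=b_i(y)$. Hence $\omega\in S$. Now average the $\mu_\omega$ over $\omega\in N$, as in Proposition 24 of [Hellman and Pintér (2024)]. Condition (2) is linear in $\mu$, so the average is a common delusional prior. It is positive on all of $N$, and hence total. ∎

**Proof of Proposition 1.** Suppose that the left-hand sides of (3) were dependent. The second part of the proof of Theorem 1, which does not use weak common belief in truth, would produce a common delusional prior and a witness of positive probability. The first part would then exclude the given bet. So the left-hand sides are independent, and (3) is solvable with the numbers $c_{i,t}$ in place of the ones. ∎
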